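# Exact Recovery for DESC from a Single Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Shi, Wyeth and Lerman introduced the quadratic program DESC for estimating corruption levels in group synchronization. They proved that its global minimizers are exact if every edge lies in a triangle whose other two edges are clean and no corrupted edge lies in a consistent triangle. We give a direct proof of this theorem that needs no auxiliary results. It averages one elementary inequality and shows more: at every feasible point, the estimation error is at most an explicit multiple of the objective. We also simplify the proof of the recovery guarantee under uniform corruption and improve its failure probability.

## 1. Introduction

In group synchronization (GS), the nodes of a graph $G([n],E)$ carry unknown elements $g_1^*,\dots,g_n^*$ of a group $\mathcal G$. Each edge $ij$ carries a measurement $g_{ij}=g_{ji}^{-1}$ of the ratio $g_{ij}^*=g_i^*(g_j^*)^{-1}$, and some measurements are wrong. Given a bi-invariant metric $d$ on $\mathcal G$, the *corruption level* of $ij$ is

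$$s_{ij}^*=d(g_{ij},g_{ij}^*). \tag{1}$$

These levels identify the correct measurements. If the corresponding edges connect all nodes, they determine the $g_i^*$ up to a common right factor.

Shi et al. (2022) estimate the corruption levels by a program called Detection and Estimation of Structural Consistency (DESC). Our aim is to simplify the proof of its exact recovery theorem.

### 1.1. Previous Works

Zach et al. (2010) and Shen et al. (2016) detect wrong measurements by multiplying them around cycles. Lerman and Shi (2022) use such products to estimate corruption levels by message passing. They introduced the good-cycle condition, which is (A) below. They also observed that the inconsistency of a cycle equals the corruption level of one of its edges when all the other edges are clean. Li et al. (2024) develop this approach for longer cycles. We borrow their way of writing an inconsistency as the distance between an edge measurement and a product along a path.

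The theorem we reprove is Theorem 2.3 of Shi et al. (2022), and theirs is the only earlier proof we know. It first evaluates the program on weights supported on good cycles. It then shows by contradiction that every minimizer has such support, using the fact that a corrupted edge always receives a positive estimate. We use this fact too.

Separately, their §2.2 motivates DESC by an averaging argument, which bounds the error by the objective with the *unknown true* levels substituted for the estimated ones. They therefore describe the objective as an approximate upper bound, and their proof does not use it. This motivation is the starting point of our proof.

### 1.2. This Work

Our contributions are as follows.

- We show that the DESC objective itself bounds the error, up to a factor computable from the data. Exact recovery follows under the original hypotheses, with no analysis of the supports of minimizers.
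- We show that, given the good-cycle condition, the other hypothesis of the theorem is necessary.
- We recover the two probabilistic corollaries of Shi et al. (2022). Under uniform corruption, we dispense with the Chernoff bound and reduce the failure probability from $n^{-0.7}$ to $4n^{-8}$.

The statements and proofs are in §2, and §3 concludes.

## 2. The DESC Framework

We fix notation in §2.1 and recall the program in §2.2. We prove the theorem and its corollaries in §2.3, and compare the two proofs in §2.4.

### 2.1. Preliminaries

An edge is *good* if $g_{ij}=g_{ij}^*$ and *bad* otherwise. For $ij\in E$, let $C_{ij}$ be the set of common neighbors of $i$ and $j$. Let $G_{ij}$ consist of those $k\in C_{ij}$ for which both $ik$ and $jk$ are good. With $e$ the identity of $\mathcal G$, the *inconsistency* of the triangle $ijk$ is

$$d_{ij,k}=d(g_{ij}g_{jk}g_{ki},e)=d(g_{ij},g_{ik}g_{kj}). \tag{2}$$

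The second form results from multiplying both arguments on the right by $g_{ik}g_{kj}$. Edges are unordered: bi-invariance gives $d(a^{-1},b^{-1})=d(a,b)$, so (1) and (2) are symmetric in $i$ and $j$. As in the original paper, $d$ is scaled so that all these numbers lie in $[0,1]$.

### 2.2. Formulation

DESC assigns to each edge $ij$ a probability vector $\boldsymbol p_{ij}$ on $C_{ij}$ and an estimate $s_{ij}$. It solves

$$
\begin{aligned}
\min_{\boldsymbol p,\,s}\quad & f(\boldsymbol p,s)=\sum_{ij\in E}\ \sum_{k\in C_{ij}}\boldsymbol p_{ij}(k)\,(s_{ik}+s_{jk})\\
\text{subject to}\quad & s_{ij}=\sum_{k\in C_{ij}}\boldsymbol p_{ij}(k)\,d_{ij,k},\qquad ij\in E.
\end{aligned}\tag{3}
$$

### 2.3. Theory for DESC

**Theorem 2.1.** *Assume that*

- **(A)** *$G_{ij}$ is nonempty for every $ij\in E$;*
- **(B)** *$d_{ij,k}>0$ whenever the triangle $ijk$ contains a bad edge.*

*Then every global minimizer of (3) has $s_{ij}=s_{ij}^*$ for all $ij\in E$. Moreover, if $\delta$ is the smallest nonzero inconsistency (or $1$ if there is none), then every feasible point satisfies*

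$$\delta\sum_{ij\in E}|s_{ij}-s_{ij}^*|\le f(\boldsymbol p,s). \tag{4}$$

*Proof.* At any feasible point, every triangle $ijk$ satisfies

$$\delta\,|d_{ij,k}-s_{ij}^*|\le s_{ik}+s_{jk}. \tag{5}$$

Indeed, if $ik$ and $jk$ are good, then $g_{ik}g_{kj}=g_{ij}^*$ and the left side is $0$. If one of them is bad, then by (B) its estimate is an average of numbers that are at least $\delta$, while the left side is at most $\delta$. Averaging (5) with weights $\boldsymbol p_{ij}(k)$, using the convexity of $|\cdot|$, and summing over $ij$ gives (4).

By (A), we can concentrate each $\boldsymbol p_{ij}$ on one $k\in G_{ij}$. Then $s_{ij}=d_{ij,k}=s_{ij}^*$ for every edge, and only estimates of good edges receive weight in $f$, so $f=0$. Hence (4) forces $s=s^*$ at every global minimizer. $\square$

The same choice of weights shows that (B) cannot be weakened.

**Proposition 2.2.** *If (A) holds and (B) fails, then some global minimizer of (3) has $s\ne s^*$.*

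*Proof.* Take a triangle $T=ijk$ that contains a bad edge and has $g_{ij}g_{jk}g_{ki}=e$. The cyclic shifts of this product also equal $e$, so $T$ has inconsistency $0$ with respect to each of its edges. Concentrate the weights of these three edges on $T$, and the weights of every other edge $ab$ on a node of $G_{ab}$.

Then $s$ vanishes on the edges of $T$ and on all good edges, and only these estimates receive weight in $f$. Thus $f=0$, which is the minimum. But a bad edge of $T$ has estimate $0$ and a positive corruption level. $\square$

We next derive Corollaries 2.4 and 2.5 of Shi et al. (2022). In both, $\mathcal G$ is a compact Lie group of positive dimension, so points have Haar measure zero. The original argument uses this property implicitly.

**Corollary 2.3.** *Fix a graph and a set of bad edges satisfying (A). Suppose that the measurements on bad edges are independent and have densities with respect to Haar measure. Then, almost surely, every global minimizer of (3) has $s=s^*$.*

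*Proof.* A triangle $ijk$ with bad edge $ij$ has zero inconsistency only if $g_{ij}=g_{ik}g_{kj}$. Conditionally on the other measurements, this event has probability zero. There are finitely many triangles, so (B) holds almost surely. $\square$

In the *uniform corruption model* (UCM), each pair of nodes independently forms an edge with probability $p$. On each edge, independently with probability $q$, the true ratio is replaced by an independent Haar sample.

**Corollary 2.4.** *Under UCM with $n\ge3$ and $np^2(1-q)^2\ge c\log n$, every global minimizer of (3) has $s=s^*$ with probability at least $1-4n^{2-c}$.*

*Proof.* Condition on the graph and on the set of replaced edges. The preceding argument then gives (B) almost surely.

For (A), put $\mu=p^2(1-q)^2$. Two fixed nodes are joined by $n-2$ possible paths of length two. These paths are edge-disjoint, so each is present and unreplaced independently with probability $\mu$. A union bound gives

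$$\Pr\big(\text{(A) fails}\big)\le\binom n2(1-\mu)^{n-2}\le\frac{n^2}{2}\exp(2-n\mu)\le4n^{2-c}.\qquad\square$$

The original corollary takes $c=10$ and bounds the failure probability by $n^{-0.7}$. Here the bound for $c=10$ is $4n^{-8}$, and it tends to zero for every fixed $c>2$.

### 2.4. Comparison with the Original Proof

Both proofs rest on two earlier observations: a good cycle reports the true corruption level, and a bad edge has a positive estimate. In our proof these are the two cases of (5). Combining them before averaging removes the intermediate steps of Shi et al. (2022).

| Original argument | Present argument |
|---|---|
| Proposition 2.1, quoted from Lerman and Shi: a perturbation inequality and the resulting good-cycle identity | Substitute $g_{ik}g_{kj}=g_{ij}^*$ in (2) |
| Proposition 2.2 and its extension to the faces $\Delta'$ of the simplices, using the vectors $\boldsymbol p_{ij}^*$ and $\boldsymbol v_{ij}^*$ | Evaluate $f$ at one choice of point masses |
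| Elimination of $s$ and the correspondence between the minimizers of two programs | Not needed |
| Proof by contradiction that minimizers lie in the faces $\Delta'$, followed by recovery on those faces | Average (5) |
| Chernoff bound for UCM | The product $(1-\mu)^{n-2}$ |

The only object we add is the number $\delta$. In return, the proof also covers inexact solutions: a feasible point with objective value at most $\varepsilon$ has total error at most $\varepsilon/\delta$.

## 3. Conclusion

Exact recovery for DESC follows from the termwise inequality (5). Each hypothesis is used once: (B) makes the objective an error bound, and (A) makes its minimum zero. The original proof was already short and elementary, so the saving in length is modest. The present one needs no preparatory propositions and gives a stronger conclusion.

The bound (4) has limitations. It concerns the noiseless model, and it is weak when $\delta$ is small. It certifies the accuracy of any feasible iterate of a solver, but it does not show that projected gradient descent drives the objective to zero. We leave that question for future work.

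## References

Lerman, G. and Shi, Y. Robust group synchronization via cycle-edge message passing. *Foundations of Computational Mathematics*, 22, 2022. arXiv:1912.11347.

Li, S., Shi, Y., and Lerman, G. Efficient detection of long consistent cycles and its application to distributed synchronization. In *CVPR*, 2024. arXiv:2407.04260.

Shen, T., Zhu, S., Fang, T., Zhang, R., and Quan, L. Graph-based consistent matching for structure-from-motion. In *ECCV*, 2016.

Shi, Y., Wyeth, C., and Lerman, G. Robust group synchronization via quadratic programming. In *ICML*, PMLR 162:20095–20105, 2022. arXiv:2206.08994.

Zach, C., Klopschitz, M., and Pollefeys, M. Disambiguating visual relations using loop constraints. In *CVPR*, 2010.
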